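# IDENTIFIABILITY OF UNDERDETERMINED SECOND-ORDER MULTIDIMENSIONAL ICA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies when multidimensional components of total dimension $N$ can be identified from $Q$ covariance matrices measured by $m\le N$ sensors. For $m=N$, a known condition on the sources settles the question for all invertible mixing matrices at once. We obtain guarantees of the same uniform kind for $m<N$. The main result is an exact threshold: sufficiently many sources with generic covariances are identifiable under *every* full-spark mixing matrix if and only if $m+Q\ge N+2$. Already for one-dimensional sources, this allows twice as many missing sensors as the theorems of Kruskal and of Lovitz and Petrov. We also prove a deterministic Kruskal-type condition for arbitrary source covariances, whose case $m=N$ is the known criterion. Both sufficient conditions give global uniqueness and a nondegenerate Fisher information.

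***Index Terms*—** Joint block diagonalization, identifiability, underdetermined mixtures, Kruskal's theorem, multidimensional ICA

## 1. INTRODUCTION

The subject of this paper is the identifiability of second-order multidimensional ICA (MICA) when the mixing matrix has more columns than rows. Algebraically, this is the uniqueness of a joint block diagonalization (JBD) whose factor has no left inverse.

For an invertible mixing matrix, Lahat, Cardoso and Messer [1] proved that the model is locally identifiable exactly when no two irreducible sources have congruent covariance sequences; see also Gutch et al. [2]. Cai and Liu [3, Theorem 2.5] characterized global uniqueness for general matrix sets, and Cai and Li [4] treated noise. These results, like that of De Lathauwer for rank-$(L,M,\cdot)$ terms [5], require full column rank. That requirement has been relaxed for rank-$(1,L,L)$ terms [6], but such terms do not describe irreducible sources of dimension greater than one.

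For one-dimensional sources, Kruskal's theorem [7] tolerates up to $(Q-2)/2$ missing sensors. Its generalization by Lovitz and Petrov [8], recently made algorithmic [9], has the same ceiling. Larger deficits are possible for generic mixing matrices, or under rank conditions that couple the mixing matrix with the sources [10, 11, 12]. Those guarantees are not uniform in the mixing matrix.

Here we keep the uniformity of [1] and find how many sensors it requires. Sec. 2 defines the model. Sec. 3 states a deterministic extension of [1, Theorem 1] and then the exact threshold for generic sources. The main tool is a rank-stable form of Schur's lemma, proved in Appendix C. Sec. 4 discusses sharpness and limitations.

## 2. PROBLEM FORMULATION

Consider $m\times1$ real observations
$$x(t)=\sum_{i=1}^n A_is_i(t)=As(t),$$
where $A_i$ is $m\times m_i$ and $N=\sum_i m_i$. The sources are independent, zero-mean and piecewise stationary on $Q\ge3$ domains. With $\dagger$ denoting transposition, the covariance in domain $q$ is
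$$R_X^{(q)}=AR^{(q)}A^\dagger,\qquad R^{(q)}=\operatorname{bdiag}(R_1^{(q)},\dots,R_n^{(q)}).\tag{1}$$
The blocks are positive-definite. Each sequence $\{R_i^{(q)}\}_q$ is *irreducible*: no common congruence splits it into smaller blocks.

Fix a bound $d$ on the block sizes, and call such a pair $(A,R)$ a *model*. Some bound is needed when $m<N$, since otherwise all of $x(t)$ could be declared one component.

**Definition 1.** The model $(A,R)$ is *identifiable* if every model $(B,P)$ with block sizes $p_j\le d$, total dimension $N'=\sum_jp_j\le N$, and
$$BP^{(q)}B^\dagger=AR^{(q)}A^\dagger\quad\forall q\tag{2}$$
has the same component covariance sequences $\{A_iR_i^{(q)}A_i^\dagger\}_q$, up to order.

The competitor's block pattern is not prescribed. A competing solution with reducible blocks can be split first, so it is covered too.

The first-order version of (2) is
$$\dot AR^{(q)}A^\dagger+AR^{(q)}\dot A^\dagger+A\dot R^{(q)}A^\dagger=0\quad\forall q,\tag{3}$$
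with $\dot R^{(q)}$ symmetric and block-diagonal. The scale ambiguity gives the *trivial* solutions $\dot A=AM$, $\dot R^{(q)}=-MR^{(q)}-R^{(q)}M^\dagger$, where $M$ is block-diagonal.

**Definition 2.** The model is *regular* if (3) has only trivial solutions.

For independent Gaussian samples and $\operatorname{rank}A=m$, regularity says that the Fisher information vanishes only along the scale ambiguity. For $m=N$, this is the positive-definiteness studied in [1, Theorem 1].

For $S\subseteq\{1,\dots,n\}$, let $A_S$ and $R_S^{(q)}$ collect the blocks indexed by $S$. Let $m_S=\sum_{i\in S}m_i$, and let $E_S\subseteq\mathbb R^N$ be the corresponding coordinate subspace. For $m\le N$, we say that $A$ has *full spark* if every $m$ of its columns are independent.

## 3. IDENTIFIABILITY WITH MISSING SENSORS

We first attach one number to the mixing matrix and one to the sources. Let $k_A$ be the largest $r\le N$ such that
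$$\operatorname{rank}A_S\ge\min(m_S,r)\quad\forall S.$$
For a subspace $X\subseteq\mathbb R^N$, write $RX=\sum_qR^{(q)}X$, and define
$$\kappa=1+\min\{\dim RX-\dim X:\ RX\text{ is not of the form }E_S\},\tag{4}$$
with $\min\emptyset=\infty$.

To estimate $\kappa$, let $k_R$ be the largest $s\le n$ with the following property: for any $s$ distinct sources and any nonzero $x_i,y_i\in\mathbb R^{m_i}$, the $s$ vectors $(x_i^\dagger R_i^{(q)}y_i)_{q=1}^Q$ are independent. For $d=1$, the numbers $k_A$ and $k_R$ are the Kruskal ranks of $A$ and of the $Q\times n$ matrix of variances. The next statement is proved in Appendix A.

**Proposition 1.**

1. *$\kappa\ge2$ if and only if there are no $i\ne j$ and invertible $M$ with $R_j^{(q)}=MR_i^{(q)}M^\dagger$ for all $q$.*
2. *$\kappa\ge1+(k_R-1)\min_im_i$. If $d=1$ and $k_R<n$, then $\kappa=k_R$.*
3. *For almost all source covariances, $k_R\ge\min(n,\lfloor Q/(2d-1)\rfloor)$.*

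The condition of [1] is thus $\kappa\ge2$. Every two further units of $\kappa$ compensate for one missing sensor, as the following theorem shows. Its proof is in Appendix B.

**Theorem 1.** *Let $k=N-k_A$, and suppose that $k=0$ or $k_A>k+2d$. If*
$$2k_A+\kappa\ge2N+2,\tag{5}$$
*then $(A,R)$ is identifiable and regular.*

Call the sources *generic* if the entries on and above the diagonals of all the $R_i^{(q)}$ are algebraically independent over $\mathbb Q$. This holds with probability one under any joint density. The condition does not involve $A$, which may be chosen as a function of the sources. Our main result is the following.

**Theorem 2.** *Let the sources be generic, and put $n_0=16d^4Q^3$.*

1. *Suppose $m+Q\ge N+2$. Then $(A,R)$ is identifiable and regular for every $A$ of rank $m$ such that $A_S$ has full column rank whenever $|S|\le n_0$.*
2. *Suppose $m+Q\le N+1$ and $N\ge Q+2d$. Then $(A,R)$ is not identifiable for some full-spark $m\times N$ matrix $A$.*

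*In particular, for $n\ge n_0+Q$ and $m\le N$, the model is identifiable for every full-spark mixing matrix if and only if*
$$m+Q\ge N+2.\tag{6}$$

The last assertion follows from the two parts, because under (6) any $n_0$ blocks have at most $N-Q\le m$ columns. Part 1 is proved in Appendix C.

We prove part 2 here, starting with $m=N-Q+1$. Let $u\in\mathbb R^N$ be the all-ones vector and $M=[R^{(1)}u,\dots,R^{(Q)}u]$. Each entry of $M$ involves its own diagonal entry of some $R^{(q)}$, so the entries of $M$ are algebraically independent. Hence any $Q$ rows of $M$ are independent, and so are any $Q-1$ rows together with $u^\dagger M$.

Let the rows of $A_0$ be a basis of $(\operatorname{Span}M)^\perp$, and set
$$A=\begin{bmatrix}u^\dagger\\A_0\end{bmatrix},\qquad B=\begin{bmatrix}-u^\dagger\\A_0\end{bmatrix}.$$
Then $\ker A=\operatorname{Span}M\cap u^\perp$. No nonzero vector of this kernel has $Q-1$ zero entries, so $A$ has full spark. Since $A_0R^{(q)}u=0$, the models $(A,R)$ and $(B,R)$ satisfy (2).

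If their components coincided, then $\operatorname{Span}B_1=\operatorname{Span}A_j$ for some $j$. The first columns of $A$ and $B$ differ by $2e_1$, so $Ay=e_1$ for some $y$ with at most $2d$ nonzero entries. Then $A_0y=0$, so $y$ is a nonzero vector of $\operatorname{Span}M$ with at least $Q$ zeros. This is impossible.

For smaller $m$, multiply $A$ and $B$ on the left by a generic matrix with $m$ rows. This preserves (2), full spark, and the difference between the components. ∎

## 4. DISCUSSION

For $m=N$, Theorem 1 gives the criterion of [1] together with its known global form. For $m<N$, Theorem 2 says that each domain beyond the second replaces exactly one sensor, whatever the dimensions of the components. Three domains already allow a missing sensor. Moreover, independence is required only of a number of column blocks that does not grow with $n$.

The following Vandermonde counter-example, of the type used by Derksen [13], shows that (5) cannot be relaxed. Let $d=1$, $k\ge1$, $Q=2k+1$, $N>2k+2$ and $m=N-k$. For distinct $t_i>0$ and weights $w_i>0$, take
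$$A_i=(1,t_i,\dots,t_i^{m-1})^\dagger,\qquad R_i^{(q)}=w_it_i^{q-1}.$$
The matrices (1) depend only on the $2N-1$ moments $\sum_iw_it_i^a$, $0\le a\le2N-2$. Their Jacobian in the $2N$ parameters has full row rank, so a curve of different models has the same covariances. Here $2k_A+\kappa=2N+1$. Since (6) holds, the example also shows that genericity cannot be dropped from Theorem 2.

In the one-dimensional case with $k_R<n$, (5) is Kruskal's inequality. Both it and the condition of [8] force $N-m\le(Q-2)/2$, whereas Theorem 2 reaches $N-m=Q-2$. The scopes differ: [7, 8] need no genericity or lower bound on $n$, and they also exclude nonsymmetric competitors. Part 2 shows that any guarantee beyond (6), such as those in [10, 11, 12], must omit some full-spark mixing matrices.

The threshold (6) is exact, but $n_0$ is not optimized, and its smallest valid value is left open. We also make no claim about efficient recovery.

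## A. NORMALIZATION AND PROPERTIES OF THE SOURCES

Suppose $\operatorname{rank}A=m$. Whitening every source and the observations in domain $Q$ gives
$$R^{(Q)}=I,\qquad P^{(Q)}=I,\qquad AA^\dagger=BB^\dagger=I.\tag{7}$$
This changes none of the properties defined in Sec. 2, nor $k_A$, $k_R$ or $\kappa$. Under (7), $X\subseteq RX$, with equality exactly when $X$ is invariant under all $R^{(q)}$. A block is irreducible exactly when it has no proper nonzero invariant subspace.

*Proof of Proposition 1.* 1) The inequality $\kappa\ge2$ says that the $E_S$ are the only invariant subspaces. A congruence between two normalized blocks is orthogonal, and its graph is another invariant subspace.

Conversely, suppose no two blocks are congruent. The orthogonal projector onto an invariant subspace commutes with all $R^{(q)}$. By Schur's lemma, a nonzero intertwiner of two irreducible symmetric sequences is a multiple of an orthogonal matrix [1, Lemma 1]. So the projector is block-diagonal, and its blocks are $0$ or $I$.

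2) We may assume $k_R\ge1$. Suppose $RX$ is not of the form $E_S$, and put $Y=(RX)^\perp$. Then $y^\dagger R^{(q)}x=0$ on $X\times Y$. Also, $X$ and $Y$ *overlap*: both project nontrivially onto some block. For such a pair inside $E_S$, call $m_S-\dim X-\dim Y$ its defect. Initially $S=\{1,\dots,n\}$ and the defect is $\dim RX-\dim X$.

Remove a block $l$ by intersecting one of the two spaces with $E_{S\setminus l}$ and projecting the other onto $E_{S\setminus l}$. Orthogonality is preserved. If $X$ is the intersected space, the defect changes by
$$\dim\pi_lX+\dim(Y\cap E_l)-m_l\le0,$$
where $\pi_l$ is the projection onto $E_l$. The other case is symmetric. Continue as long as some removal preserves an overlap.

At the end, let $i$ be an overlapping block and $l\in S\setminus i$. Since either removal of $l$ destroys the overlap, $x_l=0$ implies $x_i=0$ on $X$, and likewise on $Y$. Thus $l$ overlaps too. It follows that nonzero vectors of $X$ and $Y$ have no zero block in $S$.

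The relations $\sum_{i\in S}x_i^\dagger R_i^{(q)}y_i=0$ now force $|S|\ge k_R+1$. Both spaces embed in every block, so the defect is at least $(|S|-2)\min_im_i$. This proves the inequality.

For $d=1$ and $k_R<n$, equality is attained when $X$ is spanned by the indicator vector of $k_R+1$ sources with dependent variance sequences.

3) A dependence among $s$ sources is a nonzero tuple $(x_iy_i^\dagger)_i$ with $\sum_ix_i^\dagger R_i^{(q)}y_i=0$ for all $q$. Up to scale, such tuples have at most $s(2d-1)-1$ parameters. Each imposes $Q$ independent linear conditions on the covariances. If $s(2d-1)\le Q$, the covariances admitting a dependence therefore form a null set. ∎

**Lemma 1.** *Assume (7) and $\kappa\ge2$. If an orthogonal $O$ satisfies $BO=A$ and $P^{(q)}O=OR^{(q)}$ for all $q$, then the two models have the same components.*

*Proof.* $O^\dagger$ maps each block of $P$ onto a minimal invariant subspace of $R$, which is a single $E_i$. ∎

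Write $R(\lambda)=\sum_q\lambda_qR^{(q)}$. Generic sources, whitened by symmetric square roots, have the following properties.

**(G1)** The entries on and above the diagonals of the $R_i^{(q)}$, $q<Q$, are algebraically independent. Indeed, the original entries are polynomials in these and in the entries of the square roots, and the two lists have equal length.

**(G2)** $R^{(1)}$ has simple spectrum, and each pair $R_i^{(1)},R_i^{(2)}$ generates the full matrix algebra. Both are nonvanishing conditions on polynomials with rational coefficients. They hold for a diagonal $R^{(1)}$ with distinct entries and all-ones blocks $R_i^{(2)}$, and hence hold by (G1). In particular, $\kappa\ge2$.

**(G3)** For every nonzero $\lambda\in\mathbb C^Q$, at most $Q-1$ blocks of $R(\lambda)$ are singular. This can be checked before whitening. The resultant of the forms $\det R_i(\lambda)$, $i=1,\dots,Q$, is an integer polynomial in the entries, and it is nonzero at $R_i^{(q)}=\delta_{iq}I$. The same applies to any $Q$ blocks.

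## B. THE DETERMINISTIC CONDITION

We prove Theorem 1. Inequality (5) reads $\kappa\ge2k+2$, that is,
$$\dim RX\le\dim X+2k\ \Longrightarrow\ RX=E_S\text{ for some }S.\tag{8}$$

**Reduction.** It suffices to treat the case
$$m=k_A,\qquad\operatorname{rank}A_S=\min(m_S,m)\quad\forall S.\tag{9}$$
Indeed, $GA$ satisfies (9) for all $G$ in a nonempty Zariski-open set of $k_A\times m$ matrices. If the projected components coincide for each such $G$, then one permutation works on a Zariski-dense set, so the original components coincide.

Likewise, regularity of the projected models forces the derivative of each $A_iR_i^{(q)}A_i^\dagger$ to vanish. Applying this derivative to vectors orthogonal to $\operatorname{Span}A_i$ gives $\operatorname{Span}\dot A_i\subseteq\operatorname{Span}A_i$, since $A_i$ is injective. The perturbation is then trivial.

Assume (7) and (9) from now on. For $k>0$ we use two observations. They concern blocks of size at most $d$ whose total size is at least $m>k+2d$.

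(a) Any one or two blocks lie in a set of blocks whose total size is in $(k+d,k+2d]$. Call such a set a *frame*. A frame, and a frame with one block deleted, have size strictly between $k$ and $m$.

(b) Group the sources into groups of dimension at most $d$. If $H$ is block-diagonal for these groups and $AHA^\dagger=0$, then $H=0$.

To prove (b), put a group $S_0$ in a frame $S$ of groups. The matrix $A_{S^c\cup S_0}$ has fewer than $m$ columns. So $v$ can be chosen with $A_{S^c}^\dagger v=0$ and $A_{S_0}^\dagger v$ arbitrary. Then $HA^\dagger v\in E_S\cap\ker A=0$, so the block of $H$ on $S_0$ is zero.

**Identifiability.** If $k=0$, apply Lemma 1 to $O=B^\dagger A$. Otherwise, take a set $J$ of competing blocks with total size $k<p_J<m$. Put $V=\ker B_{J^c}^\dagger$ and $X=A^\dagger V$. Then
$$\dim X=\dim V\ge m-N'+p_J\ge p_J-k>0.$$
By (2), $A(RX)\subseteq\operatorname{Span}B_J$, so $\dim RX\le p_J+k$. By (8), $RX=E_S$ for a set $S=S(J)$, which increases with $J$.

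Now $\operatorname{Span}A_S\subseteq\operatorname{Span}B_J$ gives $m_S\le\operatorname{rank}B_J\le p_J$. Also, $X\subseteq E_S$ shows that $V\ne0$ is orthogonal to $\operatorname{Span}A_{S^c}$. By (9), $\dim V\le m-N+m_S$. Comparing the bounds on $\dim V$ gives
$$N'=N,\qquad m_S=p_J=\operatorname{rank}B_J,\qquad\operatorname{Span}A_S=\operatorname{Span}B_J.$$

We descend to single blocks by intersection, as in Kruskal's permutation lemma [7]. Put $j$ in a frame $J$. Both $B_J$ and $A_{S(J)}$ are injective, so
$$\operatorname{Span}B_j=\bigcap_{l\in J\setminus j}\operatorname{Span}B_{J\setminus l}=\operatorname{Span}A_{S_j},\qquad S_j=\bigcap_{l\in J\setminus j}S(J\setminus l).$$
Thus $B_j=A_{S_j}M_j$ with $M_j$ invertible. The $S_j$ are disjoint because any two competing blocks share a frame. They cover all sources because $N'=N$.

By (b), $R_{S_j}^{(q)}=M_jP_j^{(q)}M_j^\dagger$. Irreducibility of $P_j$ makes $S_j$ a singleton, which proves identifiability.

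**Regularity.** The case $n=1$ is immediate. Let (3) hold, and take $S$ with $k<m_S<m$. In $E_S\oplus E_{S^c}$, define
$$X=\{(A_S^\dagger v,\dot A_{S^c}^\dagger v):A_{S^c}^\dagger v=0\},\qquad Y=\{(\dot A_S^\dagger w,A_{S^c}^\dagger w):A_S^\dagger w=0\}.$$
Their dimensions are $m_S-k$ and $m_{S^c}-k$. Evaluating (3) on $(w,v)$ gives $Y\perp RX$. Hence $RX=E_{S'}$ for some $S'$, by (8).

By (9), $X$ projects nontrivially onto every block of $S$. So $S\subseteq S'$ and $Y\perp E_S$, which means $\operatorname{Span}\dot A_S\subseteq\operatorname{Span}A_S$.

For $k=0$, take $S=\{i\}$. For $k>0$, intersect within a frame as above. In both cases $\operatorname{Span}\dot A_i\subseteq\operatorname{Span}A_i$ for all $i$. Subtracting a trivial solution leaves $\dot A=0$. Then $\dot R=0$, by (b) or by the invertibility of $A$. ∎

## C. THE EXACT THRESHOLD

Throughout this appendix the sources are generic and normalized.

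### C.1. Two lemmas

The first lemma shows that an intertwiner with a low-rank error is, on most sources, an exact intertwiner plus a low-rank matrix. Its bounds do not depend on $n$. A subscript $S$ on a matrix selects block columns.

**Lemma 2.** *Let $P^{(1)},P^{(2)}$ be real symmetric matrices with a common block-diagonal pattern and blocks of size at most $d$. Let $Z$ be a real matrix with $z$ columns. Suppose that real matrices $W,G_1,G_2$ satisfy*
$$P^{(q)}W-WR^{(q)}=ZG_q,\qquad q=1,2,$$
*in every block $(j,i)$ with $j\ne i$. Put*
$$\tau=d^2(d+1)z(z+d+2),\qquad h=z(z+1)/2.$$
*Then there are a set $S$ with $|S^c|\le\tau$ and a matrix $L$ of rank at most $h$ such that*
$$P^{(q)}L-LR_S^{(q)}=Z(G_q)_S,\qquad q=1,2.$$

*Proof. Step 1: equations with an indeterminate source.* Fix $e\le d$, and let $\rho=(\rho_1,\rho_2)$ be two symmetric $e\times e$ matrices of independent indeterminates. Let $Z_j$ be the $j$th block row of $Z$. Over the field $\mathbb R(\rho)$, consider
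$$P_j^{(q)}Y_j-Y_j\rho_q=Z_j\Gamma_q,\qquad q=1,2,\tag{10}$$
where $\Gamma=(\Gamma_1,\Gamma_2)$ has $2ez$ entries.

The operator $Y_j\mapsto P_j^{(q)}Y_j-Y_j\rho_q$ has a determinant $f_{j,q}$ that is a nonzero polynomial in $\rho_q$ alone. Suppose $\Gamma$ is polynomial and (10) has a rational solution $Y_j$. By Cramer's rule, the reduced denominator of each entry of $Y_j$ divides both $f_{j,1}$ and $f_{j,2}$. These involve disjoint sets of variables, so $Y_j$ is polynomial.

For each $j$, the $\Gamma$ for which (10) is solvable form a subspace of $\mathbb R(\rho)^{2ez}$. Hence there is a set $J$ with $|J|\le2ez$ such that solvability for all $j\in J$ implies solvability for all $j$.

*Step 2: specialization.* Let $\mathbb F\subseteq\mathbb R$ be the field generated by the entries of $P_j^{(1)},P_j^{(2)},Z_j$ for $j\in J$. It has at most $c=2ez\,d(d+1+z)$ generators.

Passing from $\mathbb Q$ to $\mathbb F$ lowers the transcendence degree of the entries of $R^{(1)},R^{(2)}$ by at most $c$. By (G1), at most $c$ sources $i$ therefore have the entries of $(R_i^{(1)},R_i^{(2)})$ algebraically dependent over $\mathbb F$. Discard these sources and those whose index lies in $J$. Summed over $e=1,\dots,d$, this discards at most $\tau$ sources. Let $S$ be the rest.

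Take $i\in S$ with $m_i=e$. Substituting $R_i=(R_i^{(1)},R_i^{(2)})$ for $\rho$ embeds $\mathbb F(\rho)$ in $\mathbb R$. Equations (10) for $j\in J$ form a homogeneous linear system in $(\Gamma,(Y_j)_{j\in J})$ with coefficients in $\mathbb F[\rho]$. So a polynomial basis of its solutions over $\mathbb F(\rho)$ specializes to a basis of the real solutions at $\rho=R_i$.

Since $i\notin J$, one real solution is $\Gamma_q=(G_q)_i$, $Y_j=W_{ji}$. A real combination of the basis thus gives a polynomial $\Gamma(\rho)$ that takes this value at $R_i$ and makes (10) solvable for $j\in J$. By Step 1, (10) then has a polynomial solution for every $j$.

Stack these solutions into $Y^{i}(\rho)$, and set $L=[Y^{i}(R_i)]_{i\in S}$. This $L$ satisfies the required equations.

*Step 3: the rank of $L$.* We use leading monomials, a standard device in linear isoperimetry [14]. With two scalar indeterminates $t_1,t_2$, put
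$$L(t)=\big[Y^{i}(R_i^{(1)}+t_1I,\ R_i^{(2)}+t_2I)\big]_{i\in S}.$$
Let $\mathcal Y$ be the real space of polynomial row vectors $y^\dagger L(t)$, with $y$ constant. Let $\mathcal Y_0$ be the subspace obtained from $y^\dagger Z=0$; its codimension is at most $z$. For $f=y^\dagger L(t)$ with $y^\dagger Z=0$, (10) gives
$$f\cdot(R_S^{(q)}+t_qI)=y^\dagger P^{(q)}L(t)\in\mathcal Y.$$

Order the monomials $t^\alpha e_s^\dagger$ first by the graded lexicographic order on $\alpha$, and then by $s$. Let $\Lambda_0\subseteq\Lambda$ be the sets of leading monomials of $\mathcal Y_0\subseteq\mathcal Y$. Then $|\Lambda|=\dim\mathcal Y$, $|\Lambda\setminus\Lambda_0|\le z$, and $t_q\Lambda_0\subseteq\Lambda$.

For $\mu\in\Lambda_0$, take the least $a,b\ge1$ with $t_1^a\mu\notin\Lambda_0$ and $t_2^b\mu\notin\Lambda_0$. These are two distinct elements of $\Lambda\setminus\Lambda_0$, and $\mu$ is their greatest common divisor. Hence $|\Lambda_0|\le\binom z2$, and
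$$\operatorname{rank}L\le\dim\mathcal Y\le\binom z2+z=h.\qquad∎$$

The second lemma supplies the constant in (6).

**Lemma 3.** *Let $\Delta$ have rank at most $h$ and block columns indexed by a set of sources. After deleting at most $h(Q-1)$ block columns, every nonzero subspace $D\subseteq\operatorname{Span}\Delta^\dagger$ satisfies*
$$\dim RD\ge\dim D+Q-1.\tag{11}$$

*Proof.* While $\operatorname{Span}\Delta^\dagger$ contains a nonzero vector supported on at most $Q-1$ blocks, delete those blocks. Each deletion lowers the rank, so there are at most $h$ deletions.

Now suppose (11) fails. We apply the classical argument for Hopf's lemma on complex bilinear maps. The kernel of the map $\lambda\otimes y\mapsto R(\lambda)y$ on $\mathbb C^Q\otimes D_{\mathbb C}$ has codimension at most $\dim D+Q-2$. That number is the dimension of the projective variety of rank-one tensors, so the kernel meets this variety.

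Thus $R(\lambda)y=0$ for some $\lambda\ne0$ and some nonzero $y\in D_{\mathbb C}$. By (G3), $y$ is supported on at most $Q-1$ blocks. Its real or imaginary part contradicts the stopping rule. ∎

We turn to Theorem 2, part 1. Assume (7), and put $k=N-m\le Q-2$. The case $k=0$ follows from (G2) and Theorem 1, so let $k\ge1$. Then $A$ is not injective, so $n>n_0$. Let $\Pi=I-A^\dagger A$, a projector of rank $k$.

We use Lemma 2 with $z=3k$. In each of the two arguments below, the number of discarded sources is at most
$$\tau+(k+h)(Q+2d+1)\le6d^3Q(3Q+d)+\tfrac92Q^2(Q+3d)\le n_0.\tag{12}$$
For the current set $S$ of retained sources, write $A'=A_{S^c}$, $R'=R_{S^c}$ and $V=\ker A'^\dagger$. By (12), $A'$ is injective. Since $A^\dagger$ is injective,
$$A_S^\dagger\text{ is injective on }V,\qquad\dim V\ge m_S-k.\tag{13}$$

### C.2. Identifiability

Let $(B,P)$ satisfy (2). Put $W=B^\dagger A$ and $\Pi'=I-B^\dagger B$; the latter has rank at most $k$. Multiplying (2) by $B^\dagger$ on the left and by $A$ on the right gives
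$$P^{(q)}W-WR^{(q)}=\Pi'P^{(q)}W-WR^{(q)}\Pi.\tag{14}$$
This plays the role of the low-rank commutator in the commuting-extension method [11]. For $q=1,2$, the columns of (14) lie in a common space of dimension at most $3k$. Lemma 2 gives $S$ and $L$ such that $C=W_S-L$ satisfies $P^{(q)}C=CR_S^{(q)}$ for $q=1,2$.

*Step 1: making $C$ an isometric intertwiner for all $q$.* The matrix $C^\dagger C$ commutes with $R_S^{(1)}$, so it is block-diagonal by (G2). Since $W^\dagger W=I-\Pi$, the matrix
$$C^\dagger C-I=(W_S^\dagger W_S-I)-W_S^\dagger L-L^\dagger C$$
has rank at most $k+2h$. After discarding at most that many sources, $C^\dagger C=I$.

If $C_{ji}\ne0$, then $P_j^{(1)}$ and $R_i^{(1)}$ share an eigenvalue. By (G2), each row of $P(\lambda)C-CR_S(\lambda)$ therefore meets at most $d$ block columns. By (14), this matrix has rank at most $2(k+h)$. Taking a basis among its rows shows that it has at most $2d(k+h)$ nonzero block columns.

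Choose a real $\lambda$ for which every block column that is not identically zero in $\lambda$ is nonzero, and discard those columns. Now $P^{(q)}C=CR_S^{(q)}$ for all $q$.

Finally, $\Delta=A_S-BC=BL$ has rank at most $h$. Discard sources as in Lemma 3, so that (11) holds. The total number discarded is within (12).

*Step 2: $\Delta=0$.* Complete $C$ to an orthogonal matrix $[C,C']$. Both column spaces are invariant under the symmetric matrices $P^{(q)}$. With $B'=BC'$ and $P'^{(q)}=C'^\dagger P^{(q)}C'$, (2) becomes
$$A_SR_S^{(q)}A_S^\dagger+A'R'^{(q)}A'^\dagger=(BC)R_S^{(q)}(BC)^\dagger+B'P'^{(q)}B'^\dagger.\tag{15}$$
Let $V'=\ker B'^\dagger$. Since $N'\le N$, statement (13) also holds for $BC$ and $V'$. Put $D_1=\Delta^\dagger V$ and $D_2=\Delta^\dagger V'$.

For $v\in V\cap\ker\Delta^\dagger$ and $w\in V'$, (15) gives
$$(A_S^\dagger v)^\dagger R_S^{(q)}\Delta^\dagger w=0.\tag{16}$$
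By (13), these vectors $A_S^\dagger v$ form a subspace of $E_S$ of codimension at most $k+\dim D_1$. This and the symmetric argument give
$$\dim RD_2\le\dim D_1+k,\qquad\dim RD_1\le\dim D_2+k.$$
As $k\le Q-2$, the space of larger dimension violates (11) unless it is zero. So $D_1=D_2=0$.

Now evaluate (15) with $q=Q$ on $(v,v)$, for $v\in V$. Since $\Delta^\dagger v=0$, we get $\|B'^\dagger v\|^2=0$, so $V\subseteq V'$. Consequently (16) holds for all $v\in V$ and all $w\in\mathbb R^m$. Thus $D=\operatorname{Span}\Delta^\dagger$ has $\dim RD\le k$, and (11) forces $\Delta=0$.

*Step 3: the discarded sources.* Equation (15) reduces to $A'R'^{(q)}A'^\dagger=B'P'^{(q)}B'^\dagger$. Here $A'$ is injective, and $B'$ has no more columns than $A'$. The case $q=Q$ gives $A'=B'O'$ with $O'$ orthogonal. The other cases then give $P'^{(q)}O'=O'R'^{(q)}$.

Lemma 1 applies to $O=[C,C'O']$, with its block columns restored to their original order. Hence the model is identifiable.

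### C.3. Regularity

Let (3) hold. Adding a trivial solution, we may assume $\dot R^{(Q)}=0$. Then $\dot AA^\dagger$ is skew-symmetric. It follows that $W=A^\dagger\dot A-\Pi\dot A^\dagger A$ is skew-symmetric, and $AW=\dot A$.

Put $H_q=R^{(q)}W-WR^{(q)}-\dot R^{(q)}$. Equation (3) says $AH_qA^\dagger=0$, so
$$H_q=\Pi H_q(I-\Pi)+H_q\Pi.$$
The columns of $H_1$ and $H_2$ thus lie in a common space of dimension at most $3k$. Since $\dot R^{(q)}$ is block-diagonal, Lemma 2 applies with $P=R$ and $ZG_q=H_q$.

For $C=W_S-L$, we get $R_j^{(1)}C_{ji}=C_{ji}R_i^{(1)}$ whenever $j\ne i$. So $C_{ji}=0$ by (G2), and $\dot A_i=A_iC_{ii}+AL_i$ for $i\in S$. After subtracting another trivial solution, $\Delta=\dot A_S$ has rank at most $h$.

By (3), each bilinear form $\dot R_S(\lambda)$ vanishes on $A_S^\dagger(V\cap\ker\Delta^\dagger)$. This subspace of $E_S$ has codimension at most $k+h$, so $\operatorname{rank}\dot R_S(\lambda)\le2(k+h)$. Choosing $\lambda$ as before and discarding at most $2(k+h)$ sources gives $\dot R_S^{(q)}=0$ for all $q$. Then discard sources as in Lemma 3. The total is again within (12), and $A',R',V$ now refer to the final set $S$.

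Equation (3) gives (16) for $v\in V\cap\ker\Delta^\dagger$ and $w\in V$. Hence $D_1=\Delta^\dagger V$ satisfies $\dim RD_1\le\dim D_1+k$, and $D_1=0$ by (11). Therefore $\Delta=A'\Theta$ for some $\Theta$.

Apply (3) to $v\in V$ and cancel the injective factor $A'$. With $y=A_S^\dagger v$, this gives
$$\Theta R_S^{(q)}y=-R'^{(q)}\dot A_{S^c}^\dagger v=R'^{(q)}\Theta y,$$
where the second equality uses the first at $q=Q$.

So every $y\in A_S^\dagger V\cap\ker\Theta$ is orthogonal to $RD$, where $D=\operatorname{Span}\Theta^\dagger=\operatorname{Span}\Delta^\dagger$. By (13), $\dim RD\le\dim D+k$, and (11) gives $\Delta=0$.

The perturbation now involves only the discarded sources, whose mixing matrix $A'$ is injective. It is trivial by (G2) and the case $k=0$ of Theorem 1. This completes the proof of Theorem 2. ∎

## D. REFERENCES

[1] D. Lahat, J.-F. Cardoso, and H. Messer, "Identifiability of second-order multidimensional ICA," in *Proc. EUSIPCO*, 2012.

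[2] H. W. Gutch, T. Maehara, and F. J. Theis, "Second order subspace analysis and simple decompositions," in *Latent Variable Analysis and Signal Separation*, 2010, vol. 6365 of *LNCS*, pp. 370–377.

[3] Y. Cai and C. Liu, "An algebraic approach to non-orthogonal general joint block diagonalization," *SIAM J. Matrix Anal. Appl.*, 2017, arXiv:1607.00716.

[4] Y. Cai and P. Li, "Identification of matrix joint block diagonalization," in *Proc. AISTATS*, 2021, arXiv:2011.01111.

[5] L. De Lathauwer, "Decompositions of a higher-order tensor in block terms. Part II: Definitions and uniqueness," *SIAM J. Matrix Anal. Appl.*, vol. 30, no. 3, pp. 1033–1066, 2008.

[6] I. Domanov and L. De Lathauwer, "On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms," arXiv:1808.02423.

[7] J. B. Kruskal, "Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, vol. 18, pp. 95–138, 1977.

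[8] B. Lovitz and F. Petrov, "A generalization of Kruskal's theorem on tensor decomposition," *Forum Math. Sigma*, 2023, arXiv:2103.15633.

[9] S. Sivan, "Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization," arXiv:2609.13693, 2026.

[10] I. Domanov and L. De Lathauwer, "Generic uniqueness conditions for the canonical polyadic decomposition and INDSCAL," arXiv:1405.6238.

[11] P. Koiran, "An efficient uniqueness theorem for overcomplete tensor decomposition," arXiv:2404.07801.

[12] P. K. Kothari, A. Moitra, and A. S. Wein, "Overcomplete tensor decomposition via Koszul–Young flattenings," arXiv:2411.14344.

[13] H. Derksen, "Kruskal's uniqueness inequality is sharp," *Linear Algebra Appl.*, vol. 438, pp. 708–712, 2013.

[14] M. Gromov, "Entropy and isoperimetry for linear and non-linear group actions," *Groups Geom. Dyn.*, vol. 2, pp. 499–593, 2008.
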